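\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Multilinear Proof of the One--bit Field Estimation Bound for Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the pointwise mean squared error (MSE) bound of Wang, Ishwar, and Saligrama for field reconstruction from one--bit sensors. The field is bounded and the sensors are divided evenly among the cells of a grid. The noise is bounded and zero--mean, the comparator thresholds are uniform and independent of the noise, and both are independent across sensors. The proof rests on one observation: on two--valued inputs the squared error is a multilinear polynomial, so its expectation is its value at the noiseless field samples. This replaces the bias--variance decomposition and the variance calculation, and gives the original constants. The original proof is already elementary, so the saving is modest. When the permitted noise amplitude is positive, a two--point argument also shows that, at a fixed coding rate, the minimax MSE for spatially constant fields is of order $1/N$ for $N$ sensors, whether or not the estimator is unbiased.
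\end{abstract}

\section{Introduction and Overview}

We consider a fusion center that must recover a sequence of bounded spatial fields from $N$ sensors. Each sensor adds bounded, zero--mean noise of unknown distribution to the field, compares the sum with a uniformly distributed threshold, and reports some of the resulting bits. Different sensors act independently. For evenly deployed sensors, the main theorem of Wang, Ishwar, and Saligrama \cite[Theorem~3.1]{WIS} bounds the MSE at every point by a squared modulus of continuity plus a term inversely proportional to the number of bits received per cell. Their work builds on reconstruction from dithered signs by Masry and Cambanis \cite{MC} and Masry \cite{Masry}, and on the universal one--bit estimator of Luo \cite{Luo}.

The simplest earlier proof known to us is the one in \cite{WIS}. It finds the mean of a bit, splits the MSE into squared bias and variance, and bounds the two parts separately. We obtain the same theorem, with the same constants, from a single evaluation of a polynomial. Once a bit is written as $\pm c$, its square is a constant. The squared error of an average of such variables therefore contains only products of \emph{distinct} variables, and its expectation is found by substituting their means. Those means are the field samples.

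Multilinear representations of functions of binary variables, and their interpretation as expectations, are classical \cite{HR,Owen}. Signed bits were used for field estimation in \cite{Masry} and by Wang and Ishwar \cite{WI}. Our contribution is to use this representation to shorten the proof. No outside result is needed for it.

Section~\ref{sec:setup} sets out the model and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} specifies the encoders and the estimator. Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:end} concludes. The Appendix proves the main theorem.

\section{Distributed Field Reconstruction Setup}\label{sec:setup}

The model is that of \cite{WIS}.

\subsection{Field Model}

Let $G=[0,1]^d$ and $a>0$. The unknown snapshots are deterministic functions $s_t:G\to[-a,a]$, $t=1,\ldots,T$. Their local and global moduli of continuity, in the Euclidean norm, are
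\[
\omega_t(\delta,x)=\sup_{x'\in G:\ \|x'-x\|\le\delta}|s_t(x')-s_t(x)|,
\qquad
\widetilde\omega_t(\delta)=\sup_{x\in G}\omega_t(\delta,x).
\]
Continuity itself is not assumed.

\subsection{Sensor Placement}

Partition $G$ into $L=l^d$ equal cubes, called supercells, and each supercell into $M=m^d$ equal cubes, called subcells. Every subcell holds $n=N/(LM)\ge1$ sensors, and sensor $i$ is located at $x_i$. Two points of one supercell are at distance at most $\sqrt d/L^{1/d}$.

\subsection{Sensor Observation and Coding Models}

Sensor $i$ observes $Y_{it}=s_t(x_i)+Z_{it}$. Let $\mathcal F$ be the class of noise laws under which $\eE[Z_{it}]=0$, $|Z_{it}|\le b$, and the vectors $(Z_{i1},\ldots,Z_{iT})$ are independent across $i$. Put $c=a+b$, so that $|Y_{it}|\le c$.

A random quantizer turns $Y_{it}$ into a bit $B_{it}$ with
\begin{equation}\label{eq:bit}
\pP(B_{it}=1\mid Y_{it})=\frac{Y_{it}+c}{2c}.
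\end{equation}
For example, $B_{it}=\mathbf 1(Y_{it}>R_{it})$ with $R_{it}$ uniform on $[-c,c]$ satisfies \eqref{eq:bit}. The quantizers are independent across sensors and independent of the noise. Within one sensor, both the noise and the quantizers may have any dependence over time.

At rate $r$, each sensor encodes its $T$ bits into one of $2^{rT}$ messages. We use $r=1/M$ and take $T$ to be a multiple of $M$, as this message alphabet requires.

\subsection{Transmission and Field Reconstruction}

The fusion center receives all messages, knows the cell from which each came, and outputs estimates $\widehat S_t(x)\in[-a,a]$. Following \cite{WIS}, we call the encoders and the estimator together a rate--$r$ DFRS (distributed field reconstruction sensor--network). Its pointwise and worst--case MSE are
\[
D_t(x;F)=\eE\big[(\widehat S_t(x)-s_t(x))^2\big],
\qquad
D=\max_t\,\sup_{x\in G}\,\sup_{F\in\mathcal F}D_t(x;F).
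\]

\section{Main Results}\label{sec:results}

\subsection{Achievable MSE Performance}

\begin{theorem}[{Achievable MSE \cite[Theorem~3.1]{WIS}}]\label{thm:main}
In the model of Section~\ref{sec:setup} there is a rate--$1/M$ DFRS, depending on neither the fields nor the noise law, such that for all $x\in G$, $t\in\{1,\ldots,T\}$, and $F\in\mathcal F$,
\[
D_t(x;F)\le\omega_t^2\!\left(\frac{\sqrt d}{L^{1/d}},x\right)+\frac{LMc^2}{N}
\le\widetilde\omega_t^2\!\left(\frac{\sqrt d}{L^{1/d}}\right)+\frac{LMc^2}{N}.
\]
\end{theorem}

\begin{IEEEproof}
The DFRS is given in Section~\ref{sec:scheme} and the bound is proved in the Appendix.
\end{IEEEproof}

\noindent\textbf{Implications:} Fix a snapshot and let $L\to\infty$ and $N/(LM)\to\infty$. The MSE then tends to zero at each point of continuity, and uniformly on $G$ if the snapshot is continuous. As noted in \cite{WIS}, one may also let $M\to\infty$ and take $T$ so large that the addressing overhead $(N/T)\log(LM)$ tends to zero. The rate, the overhead, and the MSE of that snapshot then vanish together.

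For constant snapshots the moduli are zero, which gives the following.

\begin{corollary}[Constant fields]\label{cor:const}
If every snapshot is spatially constant and $L=1$, the DFRS of Theorem~\ref{thm:main} has $D\le Mc^2/N$.
\end{corollary}

\subsection{Order--Optimal Minimax MSE for Constant Fields}

The converse in \cite[Theorem~3.3]{WIS} uses the Cram\'er--Rao bound and concerns unbiased estimators. Our estimator is clipped and hence generally biased, so we include a converse for all estimators. It uses the two--point method of Chapman and Robbins \cite{CR} and Brown and Low \cite{BL}, and is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound for constant fields]\label{thm:lower}
Let $b>0$ and $\eta=\min\{a,b/2\}$. Consider a DFRS of any rate, whose estimates may be arbitrary real numbers.
\begin{enumerate}
\item[(i)] Some sequence of constant fields has $D\ge\eta^2/(8N)$.
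\item[(ii)] Suppose the estimates are unbiased for all sequences of constant fields and all $F\in\mathcal F$. Let $F_0$ make all the $Z_{it}$ independent and uniform on $\{-\eta,\eta\}$. Then $D_t(x;F_0)\ge\eta^2/(eN)$ for all such sequences and all $t$ and $x$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix constant fields $s_1,\ldots,s_T$, a time $t$, and a point $x$. Choose $\delta=\pm\eta/\sqrt N$ so that $|s_t+\delta|\le a$. Model~0 has these fields and noise law $F_0$. In model~1 the field at time $t$ is $s_t+\delta$, and each $Y_{it}$ independently equals $s_t\pm\eta$ with probability $(1\pm\delta/\eta)/2$. All else is unchanged. The noise in model~1 has mean zero and amplitude at most $2\eta\le b$, so its law is in $\mathcal F$.

The likelihood ratio of model~1 to model~0, for the observations and quantizers jointly, satisfies
\[
\Lambda=\prod_{i=1}^N\Big(1+\frac{\delta(Y_{it}-s_t)}{\eta^2}\Big),
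\qquad
\eE_0[\Lambda^2]=\Big(1+\frac1N\Big)^N\le e.
\]
Let $E_0,E_1$ be the MSEs of $\widehat S_t(x)$ in the two models, and let $\beta$ be its bias in model~1. By the Cauchy--Schwarz inequality,
\[
|\delta+\beta|=\big|\eE_0[\Lambda(\widehat S_t(x)-s_t)]\big|\le\sqrt{eE_0}.
\]
Setting $\beta=0$ gives (ii). In general $|\beta|\le\sqrt{E_1}$, so $\max\{E_0,E_1\}\ge\delta^2/(1+\sqrt e)^2\ge\eta^2/(8N)$, which gives (i).
\end{IEEEproof}

Thus, for fixed $M$ and $b>0$, the scheme of Corollary~\ref{cor:const} attains the minimax order $1/N$ for constant fields.

\section{Distributed Coding and Field Reconstruction Scheme}\label{sec:scheme}

We use the time--sharing schedule of \cite{WIS}. Number the subcells of each supercell from $1$ to $M$. A sensor in subcell $k$ sends the bits $B_{it}$ with $t\equiv k\pmod M$. It sends $T/M$ bits, so the rate is $1/M$.

For each $x$ and $t$, exactly $n$ sensors in the supercell containing $x$ report on snapshot $t$. Call this set $I(x,t)$. The estimate is
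\begin{equation}\label{eq:est}
\widehat S_t(x)=\operatorname{clip}\Big(\frac1n\sum_{i\in I(x,t)}c\,(2B_{it}-1)\Big),
\end{equation}
where $\operatorname{clip}(u)$ is the point of $[-a,a]$ nearest to $u$. The estimator in \cite{WIS} omits the clipping and can therefore leave the required range $[-a,a]$ when $b>0$. The proof in the Appendix covers both versions.

\section{Discussion of Related Arguments}\label{sec:related}

\subsection{The Bias--Variance Proof}

Both our proof and that of \cite{WIS} use the mean of one bit and the closeness of the reporting sensors to $x$. The proof in \cite{WIS} needs three further facts: the bias--variance identity, the additivity of variance, and the bound $1/4$ on a Bernoulli variance. Here the single identity $\eE[P(W)]=P(\eE[W])$ replaces all three, and there is only one quantity to estimate.

The two proofs are closely related. The two terms of $P(y)$ in the Appendix turn out to equal the squared bias and the variance of the unclipped average. The resulting formula is familiar from randomized rounding; see, for example, \cite[Section~2.4]{AS}. What is saved is the need to separate these terms and derive each one.

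\subsection{Almost--Sure Convergence}

The almost--sure and central limit statements of \cite[Theorem~3.2 and Corollary~3.2]{WIS} are separate from its MSE theorem, and we do not reprove them. The first needs a hypothesis beyond $L\to\infty$ and $N/L\to\infty$, such as a growth condition or a coupling of networks of different sizes.

To see this, take $d=M=T=1$, the zero field, and independent networks with $L=l$ and $n=\lceil\log_2l\rceil$ for $l\ge2$. The bits used at a fixed point are all $1$ with probability $2^{-n}\ge1/(2l)$. By the second Borel--Cantelli lemma, this almost surely happens for infinitely many $l$. The estimates therefore do not converge to zero, with or without clipping.

\section{Concluding Remarks}\label{sec:end}

For independent, evenly deployed sensors with uniform dither and bounded zero--mean noise, the pointwise MSE bound of \cite{WIS} follows from evaluating one multilinear polynomial at the field samples. The noise and the quantizers enter only through the means of the bits and their independence across sensors. This is why neither the shape of the noise law nor its dependence over time affects the bound.

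\appendix[Proof of Theorem~\ref{thm:main}]

Fix $x$, $t$, and $F$. Label the sensors of $I(x,t)$ by $1,\ldots,n$, and put
\[
\theta=s_t(x),\qquad \omega=\omega_t(\sqrt d/L^{1/d},x),\qquad y_i=s_t(x_i),\qquad W_i=c\,(2B_{it}-1).
\]
The $W_i$ are independent and take the values $\pm c$. By \eqref{eq:bit}, $\eE[W_i]=\eE[Y_{it}]=y_i$. Writing a bar for the average of $n$ coordinates, define
\[
P(w)=(\overline w-\theta)^2+\frac1{n^2}\sum_{i=1}^n(c^2-w_i^2).
\]
The squares $w_i^2$ cancel, so $P$ is a linear combination of $1$, the $w_i$, and the products $w_iw_k$ with $i\ne k$. Independence therefore gives $\eE[P(W)]=P(y)$, and
\[
D_t(x;F)\stackrel{(i)}{\le}\eE\big[(\overline W-\theta)^2\big]
\stackrel{(ii)}{=}\eE[P(W)]=P(y)
\stackrel{(iii)}{\le}\omega^2+\frac{c^2}{n}.
\]
Step $(i)$ holds because clipping moves no point farther from $\theta\in[-a,a]$. Step $(ii)$ holds because $W_i^2=c^2$. Step $(iii)$ holds because $c^2-y_i^2\le c^2$ and because every $x_i$ lies in the supercell of $x$, which puts every $y_i$, and hence $\overline y$, within $\omega$ of $\theta$. Since $n=N/(LM)$ and $\omega_t(\cdot,x)\le\widetilde\omega_t(\cdot)$, both bounds of the theorem follow.
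\hfill\IEEEQED

\end{document}
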